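# Fictitious Play from a Poll: Dimension-Free Sample Sizes for Monotone Lipschitz Mean Field Games with Common Noise

Claude

*Autonomous unpublished manuscript*

## Abstract

A policy that solves a Mean Field Game from every initial distribution, or reacts to a common noise without recording its past, normally takes the whole population distribution as input. We show that a random sample of other players is enough, with a sample size that does not depend on the number of states. We consider finite games with a known model, transitions independent of the population, and separable rewards that are Lasry–Lions monotone and Lipschitz in total variation. At each step, a player sees the current public state, polls $m-1$ others, runs entropy-regularized Fictitious Play as if the poll were the population, and plays the first action. From every initial distribution, the exploitability is $O(m^{-1/4})$, with a constant depending only on the horizon, the Lipschitz constant and the number of actions. For cocoercive rewards it is $O(m^{-1/2})$, which is optimal up to a logarithm. For general monotone rewards, no polling policy can guarantee better than order $(m\log m)^{-1/3}$. Without monotonicity, no finite poll suffices in a game with four states. The main tool is a law of large numbers: up to an additive constant, a monotone Lipschitz field evaluated at an empirical measure converges at rate $m^{-1/2}$, whatever the state space.

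## 1 Introduction

Mean Field Games (MFGs) [1, 2] replace a large set of players by their distribution over states. This removes the number of players from the problem, but introduces an object with as many coordinates as there are states. The cost is hidden when the initial distribution is known and there is no common noise, because the distribution is then a function of time. Otherwise, players must find out where the crowd is.

Learning methods deal with this in two ways. Perrin et al. [3] proved that continuous time Fictitious Play converges in monotone MFGs with common noise, using policies indexed by the entire noise history. Such policies are tied to one initial distribution, and their size is exponential in the horizon. Later work uses *master policies*, which read the current distribution instead [4, 5]. These apply to every initial distribution, but they need a full census at every step, and a grid of their possible inputs is exponential in the number of states. Whether these methods can scale therefore depends on a basic question: **how much does a player need to see of the population?**

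The cheapest observation is a poll of $m$ randomly chosen players, and there are two reasons to expect it to fail. First, an empirical measure with $m$ atoms is at total variation distance at least $1-m/|\mathcal X|$ from the uniform distribution on the state space $\mathcal X$. Lipschitz estimates thus say nothing when $m\ll|\mathcal X|$. Second, a player who plans again from a fresh poll need not behave as was anticipated at the previous step. Re-solving the game exactly can leave a constant exploitability even with arbitrarily large polls (Section 6).

We show that monotonicity, together with a small entropy regularization, overcomes both difficulties. We work in the model of [3], with rewards Lipschitz in total variation, and prove four results.

1. Monotone Lipschitz fields obey a law of large numbers that is independent of $|\mathcal X|$ and needs no differentiability (Theorem 1).
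2. A single polling policy, computed by Fictitious Play, is an approximate equilibrium from all initial distributions. Neither the poll size nor the number of iterations depends on $|\mathcal X|$ (Theorem 2, our main result).
3. The number of players needed for the mean field approximation is also independent of $|\mathcal X|$ (Theorem 3). For fully informed deviations, we additionally assume that the reward at one state ignores the crowd.
4. Lower bounds show that monotonicity cannot be dropped, that the poll must in general grow with the horizon and the number of actions, and that the rate $m^{-1/2}$ is unattainable over general monotone games (Theorem 4).

These results bound the information a player needs and the number of best responses computed. They do not bound the cost of one best response.

## 2 Background on Mean Field Games with Common Noise

Let $\mathcal X$ and $\mathcal A$ be finite, with $|\mathcal A|\ge2$, and set $\ell=\log|\mathcal A|$. We write $\Delta\mathcal X$ for the distributions on $\mathcal X$, $\|\mu-\nu\|=\frac12\sum_x|\mu(x)-\nu(x)|$, and $\operatorname{osc}f=\max f-\min f$. We use repeatedly that $|\langle f,\mu-\nu\rangle|\le\operatorname{osc}(f)\,\|\mu-\nu\|$.

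**Dynamics and rewards:** There are $N$ steps $n=0,\dots,N-1$ and a public state $z_n$ in a finite set $\mathcal Z$. If the population distribution is $\mu_n$, a player in state $x_n$ who plays $a_n$ receives
$$r_n(x_n,a_n,\mu_n,z_n)=\tilde r_n(x_n,a_n,z_n)+\bar r_n(x_n,\mu_n,z_n).$$
A finitely valued common noise $\xi_n\sim P_n(\cdot|z_n)$ is then drawn. The next public state is a given function of $(n,z_n,\xi_n)$, and players move independently according to $p_n(\cdot|x_n,a_n,z_n,\xi_n)$. We write $\Xi_n=(\xi_0,\dots,\xi_{n-1})$ and consider only histories of positive probability.

For shocks that are independent over time, $\mathcal Z$ can be a singleton. For a bar that may close, $z_n$ is one bit. Taking $z_n=\Xi_n$ allows an arbitrary noise process, as in [3]. A reward that depends on $\xi_n$ is replaced by its conditional mean. From now on we omit $z$: every object indexed by $n$ may also depend on $z_n$.

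**Exploitability:** A policy $\sigma$ is a family $\sigma_n(a|x,\Xi_n)$. Together with $\mu_0$, it determines the conditional law $\rho^\sigma_n$ of $(x_n,a_n)$ given $\Xi_n$, called its occupancy, and the state marginal $\mu_n^\sigma$. Occupancies are described by linear constraints, so an average of occupancies is again the occupancy of a policy. Let $J(\mu_0,\sigma,\boldsymbol\mu)$ be the expected total reward against a noise-dependent flow $\boldsymbol\mu=(\mu_n)_n$. The exploitability is
$$\phi(\sigma;\mu_0)=\max_{\sigma'}J(\mu_0,\sigma',\boldsymbol\mu^\sigma)-J(\mu_0,\sigma,\boldsymbol\mu^\sigma).$$

**Polling policies:** An *$m$-poll policy* is a family $\psi_n(a|z,y_1,\dots,y_m)$ that does not depend on $\mu_0$. Here $y_1$ is the player's own state, and $y_2,\dots,y_m$ are drawn independently from the current population, afresh for each player and step. For each $\mu_0$, averaging over the polls defines, forward in time, a policy in the previous sense. We write $\phi(\psi;\mu_0)$ for its exploitability. The deviator is not restricted to polls: it knows $\mu_0$ and $\Xi_n$, hence the exact distribution.

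**Monotone games:** For a field $F:\Delta\mathcal X\to\mathbb R^{\mathcal X}$, put
$$D_F(\mu,\nu)=\langle F(\mu)-F(\nu),\nu-\mu\rangle .$$
We say that $F$ is:

- *monotone* if $D_F\ge0$;
- *$L$-Lipschitz* if $\operatorname{osc}(F(\mu)-F(\nu))\le L\|\mu-\nu\|$;
- *$L$-cocoercive* if $\operatorname{osc}(F(\mu)-F(\nu))^2\le L\,D_F(\mu,\nu)$.

A game has one of these properties when every field $\bar r_n(\cdot,\cdot,z)$ has it. We take $L>0$.

Cocoercivity implies the other two properties. Conversely, a monotone $L$-Lipschitz gradient of a $C^2$ potential is $L$-cocoercive. Indeed, let $S$ be minus the Hessian averaged over $[\mu,\nu]$, and let $e=\delta_x-\delta_y$. Then $S$ is positive semidefinite on zero-sum vectors and $\langle e,Se\rangle\le L$, so the Cauchy–Schwarz inequality gives $\langle e,S(\mu-\nu)\rangle^2\le L\,D_F(\mu,\nu)$.

The Wasserstein distance is at most the diameter times the total variation distance. Wasserstein-Lipschitz rewards on a bounded domain therefore satisfy our Lipschitz condition uniformly over all discretizations.

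**Effective horizon:** Let $\beta\in[0,1]$ be the largest value of $\|p_n(\cdot|x,a,z,\xi)-p_n(\cdot|y,b,z,\xi)\|$, and set
$$T=1+\beta+\dots+\beta^{N-1}.$$
We assume no mixing, and $1\le T\le N$ always holds. If $\beta<1$, then also $T\le1/(1-\beta)$.

**Soft best response:** Given $\tau>0$ and a flow $\boldsymbol\mu$, set $V_N=0$ and
$$Q_n(x,a|\Xi)=r_n(x,a,\mu_n)+\mathbb E_\xi\big\langle V_{n+1}(\cdot|\Xi.\xi),p_n(\cdot|x,a,\xi)\big\rangle,\qquad V_n=\tau\log\sum_ae^{Q_n/\tau}.\tag{1}$$
The soft best response is the policy $B^{\boldsymbol\mu}_n=e^{(Q_n-V_n)/\tau}$. Regularization is internal to our algorithm: $\phi$ always refers to the original game.

## 3 A Law of Large Numbers for Monotone Fields

**Theorem 1.** *Let $F$ be monotone and $\Lambda$-Lipschitz. Let $Y_1,\dots,Y_m$ be independent points of $\mathcal X$, not necessarily identically distributed. Set $\hat\mu=\frac1m\sum_i\delta_{Y_i}$ and $\mu=\mathbb E\hat\mu$. Then*
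$$\operatorname{osc}\big(\mathbb EF(\hat\mu)-F(\mu)\big)\le\frac{3\Lambda}{\sqrt m}.$$
*Moreover, for all $x,y\in\mathcal X$ and $u>0$, with probability at least $1-2e^{-2u^2}$,*
$$\big|F(x,\hat\mu)-F(y,\hat\mu)-F(x,\mu)+F(y,\mu)\big|\le\frac{(3+u)\Lambda}{\sqrt m}.$$

The proof is in Appendix A. Only differences between states can be controlled, because adding any function of $\mu$ to all coordinates of $F$ preserves the assumptions.

The rate is attained on two states by $F(0,\nu)=0$ and $F(1,\nu)=-(\nu(1)-\frac12)_+$. The theorem is false without monotonicity. To see this, let $\mu$ be uniform, let $F(x_0,\nu)=\|\nu-\mu\|$, and set the other coordinates to zero. This field is $1$-Lipschitz, but its bias is at least $1-m/|\mathcal X|$.

## 4 Polling Fictitious Play

> **Algorithm 1: Polling Fictitious Play**, for a player in state $x$ at time $n$ and public state $z$.
>
> **Input:** poll size $m$, temperature $\tau$, and $R=\lceil mN^2L^2/\tau^2\rceil$.
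>
> 1. Set $y_1=x$, poll $y_2,\dots,y_m$, and form $\hat\mu=\frac1m\sum_i\delta_{y_i}$.
> 2. In the MFG that starts at $(n,z)$ from $\hat\mu$, let $\bar\rho^0$ be the occupancy of the uniform policy.
> 3. For $j=1,\dots,R$, compute the soft best response $B$ to the flow of $\bar\rho^{j-1}$, and set $\bar\rho^j=\frac{j-1}{j+1}\bar\rho^{j-1}+\frac2{j+1}\rho^B$.
> 4. Play $a$ with probability $\bar\rho^R_n(x,a)/\hat\mu(x)$. Discard the poll and the plan.

**Theorem 2.** *Suppose that the game is monotone and $L$-Lipschitz. Let $m\ge1$, and let $\psi$ be the $m$-poll policy of Algorithm 1.*

*(a) With $\tau=TL\,\ell^{-1/2}m^{-1/4}$, for every $z_0$ and every $\mu_0$,*
$$\frac1N\,\phi(\psi;\mu_0)\le\frac{18\,TL\sqrt{\log|\mathcal A|}}{m^{1/4}}.$$

*(b) If the game is $L$-cocoercive and $\tau=TL\,\ell^{-1}m^{-1/2}$, then for every $z_0$ and every $\mu_0$,*
$$\frac1N\,\phi(\psi;\mu_0)\le\frac{8\,TL}{\sqrt m}.$$

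Thus a poll of size
$$m=\big\lceil(18\,TL/\varepsilon)^4\log^2|\mathcal A|\big\rceil$$
gives exploitability at most $\varepsilon$ per step. This size does not involve $|\mathcal X|$, $|\mathcal Z|$, the number of noise values or the magnitude of $\tilde r$. When $\beta<1$, it is also bounded uniformly in the horizon.

The policy is a table with $N|\mathcal Z||\mathcal A||\mathcal X|^m$ entries. For fixed $T$, $L$, $|\mathcal A|$ and $\varepsilon$, approximate master policies therefore have size polynomial in the number of states.

The proof is in Appendices B and C. We first show that the regularized equilibrium value, as a function of the current distribution, is itself a monotone Lipschitz field. The estimates behind Theorem 1 then apply to it. Since each player belongs to its own poll, the true population evolves exactly as the average of the small populations imagined by the players. Finally, the quantity $D_F$ for the value field decreases in expectation along the equilibrium dynamics. This controls the disagreement between the players' forecasts, so the errors add over time and do not multiply.

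## 5 Games with Finitely Many Players

Consider $M\ge2$ players with the same dynamics. The reward of each is evaluated at the empirical distribution of the other $M-1$. Let $\pi_n(a|x,\mu)$ be the first decision rule of the regularized equilibrium started from $\mu$ at time $n$. Appendix B shows that it is well defined.

**Theorem 3.** *Suppose that the game is monotone and $L$-Lipschitz.*

*(a) Let the initial states be i.i.d. with law $\mu_0$, and let player $i$ use any policy $\sigma^i_n(a|x^i,\Xi_n)$. Let $e_i$ be its largest gain from switching to another policy of this form. Let $\bar\sigma$ have occupancy $\frac1M\sum_i\rho^{\sigma^i}$. Then*
$$\Big|\frac1M\sum_ie_i-\phi(\bar\sigma;\mu_0)\Big|\le\frac{5NL}{\sqrt M}.$$

*(b) Suppose also that, for some state $x_0$, the rewards $\bar r_n(x_0,\mu,z)$ do not depend on $\mu$. Take $\tau=NL\,\ell^{-1/2}M^{-1/4}$, and let each player use $\pi_n(\cdot|x^i_n,\mu^M_n)$, where $\mu_n^M$ is the empirical distribution of all players. From any time, public state and configuration, no player can gain more than*
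$$28\,N^2L\sqrt{\log|\mathcal A|}\;M^{-1/4}$$
*by any deviation, even one that uses the full history of all players.*

The proof is in Appendix D. Part (a) supports the use of exploitability as a metric, advocated in [3]: it measures incentives in the finite game even when there are far fewer players than states. Part (b) gives an approximate Markov perfect equilibrium. The state $x_0$ acts as an outside option and need not be reachable.

## 6 Limits of Polling

For a polling policy, let $\phi^*(\psi)=\sup_{\mu_0}\phi(\psi;\mu_0)$. None of the following games has common noise.

**Theorem 4.** *There are absolute constants $c>0$ and $m_0$ such that:*

*(a) There is a non-monotone potential game with affine rewards, four states, two actions and $N=2$, in which $\phi^*(\psi)\ge1/16$ for every $m$ and every $m$-poll policy $\psi$.*

*(b) For even $N$ and $|\mathcal A|$ a power of two, there is a monotone $8$-Lipschitz game in which $\phi^*(\psi)\ge N/8$ for every $m$-poll policy with $m<\frac N2\log_2|\mathcal A|$.*

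*(c) For each $m\ge m_0$, there is a $10$-cocoercive game with four states, two actions and $N=2$, in which every $m$-poll policy has $\phi^*(\psi)\ge c\,(m\log m)^{-1/2}$.*

*(d) For each $m\ge m_0$, there is a monotone $5$-Lipschitz game with eight states, four actions and $N=4$, in which every $m$-poll policy has $\phi^*(\psi)\ge c\,(m\log m)^{-1/3}$.*

The proof is in Appendix E. By (c), the exponent in Theorem 2(b) is optimal. By (d), general monotone games need strictly larger polls than monotone games with a smooth potential. Their optimal exponent lies between $1/4$ and $1/3$, and we do not determine it.

**Exact re-solving fails:** Let all players start in one state, choose a bit $u$ at time $0$ at cost $u/3$, and choose a bit $v$ at time $1$. At time $2$ they receive $u\bar v+v(\frac12-\bar u)$, where bars denote population means. This game is monotone, and its equilibria have $\bar u=\frac12$ and $\bar v=\frac13$.

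Suppose that each player solves the unregularized game exactly from a poll of odd size. Then $\bar u=\frac12$, and $v=1$ exactly when the sample mean of $u$ is below $\frac12$. Hence $\bar v=\frac12$, and the exploitability is $\frac12(\frac12-\frac13)=\frac1{12}$ for every odd $m$.

## 7 Related Work

**Learning with common noise and master policies:** Our model and our use of exploitability come from [3]. Master policies were introduced in [4] and learned under common noise in [5], with the whole distribution as input. Recurrent policies for partially observed MFGs are studied in [6]. Monotonicity and total variation Lipschitz continuity are also the assumptions used for mirror-prox in [7]. We know of no earlier equilibrium guarantee for dynamic monotone games that holds from all initial distributions with a number of observed players independent of the state space.

**Finite population approximation:** Classical estimates pass through a distance between the empirical measure and its mean, which deteriorates with the dimension or the number of states [8, 9]. Those works allow dynamics that depend on the population, which we do not. Dimension-free rates are known for functionals with two bounded derivatives in the measure [10, Lemma 5.10], and for data that are Lipschitz in weaker, specially designed metrics [11]. Theorem 1 replaces these hypotheses by monotonicity. The duality argument that passes monotonicity and Lipschitz bounds to the value function is classical, as is evaluating that function at empirical measures [1, 12]. Appendix B gives a discrete version with explicit constants.

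**Sampling and re-solving in games:** Players who respond to a finite sample appear in static and evolutionary game theory [13, 14]. Subsampling has also been used in cooperative multi-agent learning [15]. In two-player zero-sum games, re-solving is known to be unsafe [16], and regularization is known to repair it when the relevant distribution is given exactly [17]. We borrow that remedy for a setting where the distribution cannot be estimated.

**Proof techniques:** Theorem 1 combines Minty's perturbation argument [18] with the sample-exchange argument of algorithmic stability [19]. The analysis of the inner loop is a discrete form of the Lyapunov computations in [3, 20], with the usual Frank–Wolfe step sizes. Entropy regularization is standard in MFG learning [21].

## 8 Conclusion

In monotone Lipschitz MFGs with separable rewards and population-independent transitions, a player can act near equilibrium without being able to estimate the population distribution. The current public state and a poll whose size is independent of the state space suffice, under common noise and from every initial distribution.

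The exact exponent for general monotone games and the exact dependence on the horizon remain open. Our results do not cover population-dependent transitions, or singular rewards such as the term $-\log\mu(x)$ in the beach bar example of [3].

## Broader Impact

This work is theoretical. It suggests giving population-dependent networks a small set of sampled states as input, in place of a histogram. It also shows that some large decentralized systems can run near equilibrium without a central record of every participant's state.

## Appendix A: The Law of Large Numbers

For a random element $\eta$ of $\Delta\mathcal X$ with mean $\mu$, define
$$s_F(\eta)=\mathbb E\langle F(\eta),\mu-\eta\rangle .$$
If $\eta'$ is an independent copy of $\eta$, expanding the brackets gives
$$s_F(\eta)=\mathbb ED_F(\eta,\mu)=\tfrac12\,\mathbb ED_F(\eta,\eta').\tag{2}$$
For every fixed $\nu$, we also have
$$\mathbb E\langle F(\eta),\nu-\eta\rangle=\langle\mathbb EF(\eta),\nu-\mu\rangle+s_F(\eta).\tag{3}$$
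Throughout this appendix, $F$ is monotone and $\Lambda$-Lipschitz. By (2), $0\le s_F(\eta)\le\Lambda$.

**Property 1.** *For every such $\eta$ and every $\nu\in\Delta\mathcal X$,*
$$\mathbb E\langle F(\eta),\nu-\eta\rangle\ \ge\ \langle\mathbb EF(\eta),\nu-\mu\rangle\ \ge\ \langle F(\mu),\nu-\mu\rangle-2\sqrt{\Lambda s_F(\eta)}.$$

*Proof.* The first inequality follows from (3). For the second, put $d=\nu-\mu$, $s=s_F(\eta)$ and $\mu_t=\mu+td$ with $t\in(0,1]$. Monotonicity gives
$$0\le\mathbb ED_F(\eta,\mu_t)=s+t\langle\mathbb EF(\eta)-F(\mu_t),d\rangle .$$
Since $|\langle F(\mu_t)-F(\mu),d\rangle|\le\Lambda t$, we obtain $\langle\mathbb EF(\eta)-F(\mu),d\rangle\ge-s/t-\Lambda t$. Take $t=\sqrt{s/\Lambda}$, or let $t\to0$ if $s=0$. ∎

**Property 2.** *Let $\hat\mu$ and $\mu$ be as in Theorem 1. Then $s_F(\hat\mu)\le\Lambda/(2m)$, and for every $\nu\in\Delta\mathcal X$,*
$$|\langle\mathbb EF(\hat\mu)-F(\mu),\nu-\mu\rangle|\le\Lambda\sqrt{2/m}.$$

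*Proof.* Let $G$ be any $\Lambda$-Lipschitz field. Let $Y_i'$ be an independent copy of $Y_i$, and let $\hat\mu^i$ be $\hat\mu$ with $Y_i$ replaced by $Y_i'$. Exchanging $Y_i$ and $Y_i'$ preserves the joint law, so
$$s_G(\hat\mu)=\frac1m\sum_i\mathbb E\langle G(\hat\mu),\delta_{Y_i'}-\delta_{Y_i}\rangle=\frac1{2m}\sum_i\mathbb E\langle G(\hat\mu)-G(\hat\mu^i),\delta_{Y_i'}-\delta_{Y_i}\rangle\le\frac\Lambda{2m}.\tag{4}$$
The last step uses $\|\hat\mu-\hat\mu^i\|\le1/m$. Taking $G=F$ proves the first claim, and Property 1 then gives the lower bound in the second.

For the upper bound, put $d=\nu-\mu$ and $\eta_t=(1-t)\hat\mu+t\nu$. The field $G(\cdot)=F((1-t)\,\cdot+t\nu)$ is $\Lambda$-Lipschitz. Since $\mu-\eta_t=(1-t)(\mu-\hat\mu)-td$, monotonicity gives
$$0\le\mathbb ED_F(\eta_t,\mu)=(1-t)\,s_G(\hat\mu)-t\langle\mathbb EF(\eta_t)-F(\mu),d\rangle .$$
Using (4) and $\|\eta_t-\hat\mu\|\le t$, we get
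$$\langle\mathbb EF(\hat\mu)-F(\mu),d\rangle\le\frac\Lambda{2mt}+\Lambda t.$$
Take $t=(2m)^{-1/2}$. ∎

*Proof of Theorem 1.* Apply Property 2 with $\nu=\delta_x$ and with $\nu=\delta_y$, and subtract. This gives the first bound, since $2\sqrt2\le3$.

Changing one sample changes $F(x,\hat\mu)-F(y,\hat\mu)$ by at most $\Lambda/m$. By McDiarmid's inequality, this variable is within $u\Lambda/\sqrt m$ of its mean with probability at least $1-2e^{-2u^2}$. ∎

## Appendix B: The Regularized Game

In this appendix and the next two, the game is monotone and $L$-Lipschitz. Fix $\tau>0$, a starting time $n$ and a public state. Policies and flows are indexed by the noise since time $n$, and sums over $k$ run from $n$ to $N-1$. For an initial law $\nu$, define
$$J_\tau(\nu,\sigma,\boldsymbol\mu)=\mathbb E^{\nu,\sigma}\sum_k\big[r_k(x_k,a_k,\mu_k)-\tau\log\sigma_k(a_k|x_k,\Xi_k)\big],$$
$$K_\nu(\sigma\|\sigma')=\mathbb E^{\nu,\sigma}\sum_k\log\frac{\sigma_k(a_k|x_k,\Xi_k)}{\sigma'_k(a_k|x_k,\Xi_k)}.$$
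Substituting $\tau\log B^{\boldsymbol\mu}=Q-V$ and telescoping with (1) gives
$$J_\tau(\nu,\sigma,\boldsymbol\mu)=\langle V_n,\nu\rangle-\tau K_\nu(\sigma\|B^{\boldsymbol\mu}).\tag{5}$$
The quantity $K_\nu(\sigma\|\sigma')$ is the relative entropy between the two laws of the whole trajectory, noise included. The noise has the same law under both. Pinsker's inequality therefore gives, for flows started from $\nu$ and for each $k$,
$$\mathbb E\|\mu_k^\sigma-\mu_k^{\sigma'}\|\le\sqrt{K_\nu(\sigma\|\sigma')/2}.\tag{6}$$

A *regularized equilibrium from $\mu$* is a policy $\pi$ with $\pi=B^{\boldsymbol\mu^\pi}$, where the flow $\boldsymbol\mu^\pi$ starts at $\mu$. We denote its value, its $Q$-function and its decision rule at time $n$ by $U_n(\mu)$, $Q_n(\mu)$ and $\pi_n(\cdot|\cdot,\mu)$. We write $\Phi_\xi(\mu)$ for its next distribution when $\xi_n=\xi$, and set $U_N=0$.

**Property 3.** *The regularized equilibrium exists and is unique. It satisfies*
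$$Q_n(x,a,\mu)=r_n(x,a,\mu)+\mathbb E_\xi\big\langle U_{n+1}(\Phi_\xi(\mu)),p_n(\cdot|x,a,\xi)\big\rangle,\tag{7}$$
$$D_{U_n}(\mu,\mu')\ \ge\ \mathbb E_\xi D_{U_{n+1}}\big(\Phi_\xi(\mu),\Phi_\xi(\mu')\big)\ \ge\ 0.\tag{8}$$
*Each $U_n$ is $\Lambda$-Lipschitz with $\Lambda=2TL+T^2L^2/(4\tau)$. If the game is $L$-cocoercive, one may take $\Lambda=TL$.*

*Proof.* Existence follows from Brouwer's theorem, applied to the continuous map $\sigma\mapsto B^{\boldsymbol\mu^\sigma}$.

Take any two equilibria $\pi,\pi'$ from $\mu,\mu'$, with flows $(\mu_k),(\mu'_k)$ and values $V,V'$. Set
$$K=K_\mu(\pi\|\pi'),\qquad K'=K_{\mu'}(\pi'\|\pi),\qquad\delta=\|\mu-\mu'\|,\qquad\omega=\operatorname{osc}(V_n-V_n').$$
Apply (5) to each of the pairs $(\mu,\pi)$ and $(\mu',\pi')$, against each of the two flows. The terms in $\tilde r$ and the entropies cancel, leaving
$$\langle V_n-V_n',\mu'-\mu\rangle=\tau(K+K')+\sum_k\mathbb ED_{\bar r_k}(\mu_k,\mu_k').\tag{9}$$
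All terms on the right are nonnegative, and the left side is at most $\omega\delta$.

If $\mu=\mu'$, then $K=0$, so the flows agree by (6). The values and policies then agree by (1). This proves uniqueness.

The continuation of an equilibrium after $\xi_n=\xi$ is an equilibrium from $\Phi_\xi(\mu)$, which gives (7). Now apply (9) to the two continuations. It shows that the contributions of the times $k>n$ to the right side of (9) add up to the middle term of (8). The contribution of each time is nonnegative, so (8) follows.

We turn to the Lipschitz bound. By (1), $V_k(x)-V_k'(x)$ lies between the smallest and the largest of the numbers $Q_k(x,a)-Q_k'(x,a)$. The definition of $\beta$ then yields
$$\operatorname{osc}(V_k-V_k')\le\operatorname{osc}\big(\bar r_k(\mu_k)-\bar r_k(\mu_k')\big)+\beta\,\mathbb E_\xi\operatorname{osc}(V_{k+1}-V_{k+1}').$$
Iterating this inequality gives
$$\omega\le\sum_k\beta^{k-n}\,\mathbb E\operatorname{osc}\big(\bar r_k(\mu_k)-\bar r_k(\mu_k')\big).\tag{10}$$
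Under a fixed policy, changing the initial law from $\mu$ to $\mu'$ moves the flow by at most $\delta$. Combining this with (6) and (9),
$$\mathbb E\|\mu_k-\mu_k'\|\le\delta+\sqrt{\min(K,K')/2}\le\delta+\tfrac12\sqrt{\omega\delta/\tau}.$$
Hence
$$\omega\le TL\delta+\frac{TL}2\sqrt{\frac{\omega\delta}\tau}\le TL\delta+\frac\omega2+\frac{T^2L^2\delta}{8\tau},$$
which is the first bound.

In the cocoercive case, (10), the Cauchy–Schwarz inequality and (9) give
$$\omega^2\le TL\sum_k\mathbb ED_{\bar r_k}(\mu_k,\mu'_k)\le TL\,\omega\delta .$$
This is the second bound. ∎

**Property 4.** *Run steps 2 and 3 of Algorithm 1 from any initial law $\nu$. Let $\sigma^j$ be a policy with occupancy $\bar\rho^j$, and let $\pi$ be the regularized equilibrium from $\nu$. For $j\ge1$,*
$$K_\nu(\sigma^j\|\pi)\le\frac{N^2L^2}{2\tau^2(j+1)}.$$

*Proof.* We omit $\nu$ from the notation. Let
$$\phi_j=\max_{\sigma'}J_\tau(\sigma',\boldsymbol\mu^{\sigma^j})-J_\tau(\sigma^j,\boldsymbol\mu^{\sigma^j}),\qquad\alpha=\frac2{j+1},\qquad C=\frac{N^2L^2}{8\tau}.$$
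Let $\boldsymbol\mu$ and $\boldsymbol\mu^+$ be the flows of $\sigma^{j-1}$ and $\sigma^j$, and let $B=B^{\boldsymbol\mu}$. For any policy $\sigma'$, we have $J_\tau(\sigma',\boldsymbol\mu^+)=J_\tau(\sigma',\boldsymbol\mu)+A(\sigma')$, where
$$A(\sigma')=\sum_k\mathbb E\langle\bar r_k(\mu_k^+)-\bar r_k(\mu_k),\mu_k^{\sigma'}\rangle .$$
Each reward difference in this sum has oscillation at most $L\alpha$. With $K=K(\sigma'\|B)$, equations (5) and (6) give
$$J_\tau(\sigma',\boldsymbol\mu^+)\le J_\tau(B,\boldsymbol\mu)+A(B)+NL\alpha\sqrt{K/2}-\tau K\le J_\tau(B,\boldsymbol\mu)+A(B)+C\alpha^2 .$$
Conditional entropy is concave in the occupancy, so
$$J_\tau(\sigma^j,\boldsymbol\mu^+)\ge(1-\alpha)J_\tau(\sigma^{j-1},\boldsymbol\mu)+\alpha J_\tau(B,\boldsymbol\mu)+A(\sigma^j).$$
Since $\mu_k^B-\mu_k^+=\frac{1-\alpha}\alpha(\mu_k^+-\mu_k)$, monotonicity gives $A(B)\le A(\sigma^j)$. Subtracting the last two displays yields $\phi_j\le(1-\alpha)\phi_{j-1}+C\alpha^2$. Therefore $j(j+1)\phi_j\le(j-1)j\,\phi_{j-1}+4C$, and $\phi_j\le4C/(j+1)$.

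Finally, monotonicity and (5) give
$$\phi_j\ge J_\tau(\pi,\boldsymbol\mu^+)-J_\tau(\sigma^j,\boldsymbol\mu^+)\ge J_\tau(\pi,\boldsymbol\mu^\pi)-J_\tau(\sigma^j,\boldsymbol\mu^\pi)=\tau K(\sigma^j\|\pi).$$
This proves the claim. ∎

## Appendix C: Polling Fictitious Play

*Proof of Theorem 2.* Let $\Lambda\ge L$ be the constant of Property 3. We show that, for every $\tau>0$,
$$\phi(\psi;\mu_0)\le N\Big(2\tau\ell+\frac{6\Lambda}{\sqrt m}\Big).\tag{11}$$

Let $\rho_n,\mu_n$ be the occupancy and the state distribution of the population using $\psi$. Let $\rho_n',\nu_n$ be those of an arbitrary deviation from the same initial law. Set
$$W_n=\langle U_n(\mu_n),\nu_n-\mu_n\rangle,$$
so that $W_0=W_N=0$. Fix $n$ and a history $\Xi_n$. Below, $\mathbb E$ averages over the poll, and $\mathbb E_\xi$ over the next noise, which is independent of the poll.

**Step 1: the population is the average of the polls.** The states $y_1,\dots,y_m$ seen by a random player are i.i.d. with law $\mu_n$. Let $\hat\rho=\bar\rho^R_n$ be the first occupancy computed by the algorithm. It is a function of $\hat\mu$, and its state marginal is $\hat\mu$. By exchangeability, the conditional law of $y_1$ given $\hat\mu$ is $\hat\mu$. Hence
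$$\rho_n=\mathbb E\hat\rho,\qquad\mu_{n+1}=\mathbb E\Psi_\xi,\qquad\text{where }\ \Psi_\xi=\sum_{x,a}\hat\rho(x,a)\,p_n(\cdot|x,a,\xi).$$
By Property 4 and the choice of $R$, the relative entropy of $\hat\rho$ with respect to $\hat\mu(x)\pi_n(a|x,\hat\mu)$ is at most $1/(2m)$. Writing $\Phi_\xi=\Phi_\xi(\hat\mu)$, Pinsker's inequality gives
$$\|\Psi_\xi-\Phi_\xi\|\le\frac1{2\sqrt m}.\tag{12}$$

**Step 2: optimality in the polled game.** Since $U_n\ge Q_n$ pointwise,
$$\langle U_n(\hat\mu),\nu_n\rangle\ge\langle Q_n(\hat\mu),\rho_n'\rangle .$$
Since $U_n=Q_n-\tau\log\pi_n$, the relative entropy bound of Step 1 gives
$$\langle U_n(\hat\mu),\hat\mu\rangle\le\langle Q_n(\hat\mu),\hat\rho\rangle+\tau\Big(\ell+\frac1{2m}\Big)\le\langle Q_n(\hat\mu),\hat\rho\rangle+2\tau\ell .$$
Subtract these inequalities, expand $Q_n$ by (7), and average over the poll:
$$\begin{aligned}\mathbb E\langle U_n(\hat\mu),\nu_n-\hat\mu\rangle\ \ge\ &\langle\tilde r_n,\rho_n'-\rho_n\rangle+\mathbb E\langle\bar r_n(\hat\mu),\nu_n-\hat\mu\rangle\\&+\mathbb E_\xi\mathbb E\langle U_{n+1}(\Phi_\xi),\nu_{n+1}-\Psi_\xi\rangle-2\tau\ell.\end{aligned}\tag{13}$$

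**Step 3: the terms at time $n$.** Equation (3) and Property 2, applied to $U_n$, give
$$\mathbb E\langle U_n(\hat\mu),\nu_n-\hat\mu\rangle\le W_n+\Lambda\sqrt{2/m}+\frac\Lambda{2m}.\tag{14}$$
Properties 1 and 2, applied to $\bar r_n$, give
$$\mathbb E\langle\bar r_n(\hat\mu),\nu_n-\hat\mu\rangle\ge\langle\bar r_n(\mu_n),\nu_n-\mu_n\rangle-L\sqrt{2/m}.\tag{15}$$

**Step 4: the term at time $n+1$.** The forecast $\Phi_\xi$ is not an empirical measure, so Property 2 does not apply to it. We use (8) instead. Let $s_\xi=s_{U_{n+1}}(\Phi_\xi)$, and let $\hat\mu'$ be an independent poll. By (2), (8) and Property 2,
$$\mathbb E_\xi s_\xi=\tfrac12\,\mathbb E\,\mathbb E_\xi D_{U_{n+1}}\big(\Phi_\xi(\hat\mu),\Phi_\xi(\hat\mu')\big)\le\tfrac12\,\mathbb ED_{U_n}(\hat\mu,\hat\mu')\le\frac\Lambda{2m}.\tag{16}$$

Fix $\xi$, and put $F=U_{n+1}$ and $\mu^\circ=\mathbb E\Phi_\xi$. Property 1 gives
$$\mathbb E\langle F(\Phi_\xi),\nu_{n+1}-\Phi_\xi\rangle\ge\langle F(\mu^\circ),\nu_{n+1}-\mu^\circ\rangle-2\sqrt{\Lambda s_\xi}.$$
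Since $\operatorname{osc}(F(\Phi_\xi)-F(\mu^\circ))\le\Lambda$, the bound (12) gives
$$\mathbb E\langle F(\Phi_\xi),\Phi_\xi-\Psi_\xi\rangle\ge\langle F(\mu^\circ),\mu^\circ-\mu_{n+1}\rangle-\frac\Lambda{2\sqrt m}.$$
Add these two inequalities. By (12), $\|\mu^\circ-\mu_{n+1}\|\le1/(2\sqrt m)$, so replacing $F(\mu^\circ)$ by $F(\mu_{n+1})$ in the sum costs at most $\Lambda/(2\sqrt m)$. Averaging over $\xi$, with (16) and Jensen's inequality, yields
$$\mathbb E_\xi\mathbb E\langle U_{n+1}(\Phi_\xi),\nu_{n+1}-\Psi_\xi\rangle\ge\mathbb E_\xi W_{n+1}-\Lambda\sqrt{2/m}-\frac\Lambda{\sqrt m}.\tag{17}$$

**Step 5: summation.** Insert (14), (15) and (17) into (13). Since $3\sqrt2+\frac32<6$,
$$\langle\tilde r_n,\rho_n'-\rho_n\rangle+\langle\bar r_n(\mu_n),\nu_n-\mu_n\rangle\le W_n-\mathbb E_\xi W_{n+1}+2\tau\ell+\frac{6\Lambda}{\sqrt m}.$$
The left side is the deviator's conditional gain at step $n$. Averaging over $\Xi_n$ and summing over $n$ proves (11).

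In case (a), the bracket in (11) equals $\frac72TL\sqrt\ell\,m^{-1/4}+12\,TL\,m^{-1/2}$. This is at most $18\,TL\sqrt\ell\,m^{-1/4}$ because $\ell\ge\log2$. In case (b), we have $\Lambda=TL$, and the bracket equals $8\,TL/\sqrt m$. ∎

## Appendix D: Finitely Many Players

*Proof of Theorem 3(a).* Given $\Xi_n$, the states of the players are independent, and a deviation by player $i$ does not affect the others. Player $i$ therefore faces the reward field $\mathbb E[\bar r_n(\hat\mu_n^{-i})\mid\Xi_n]$, where $\hat\mu_n^{-i}$ is the empirical distribution of the others.

The conditional mean of $\hat\mu_n^{-i}$ is within $1/M$ of $\mu_n^{\bar\sigma}$. By Theorem 1, the difference between this reward field and $\bar r_n(\mu_n^{\bar\sigma})$ has oscillation at most
$$\frac{3L}{\sqrt{M-1}}+\frac LM\le\frac{5L}{\sqrt M}.$$
So the payoff difference between any two policies changes by at most $5NL/\sqrt M$ when one field replaces the other. It follows that $e_i$ is within $5NL/\sqrt M$ of
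$$\max_{\sigma'}J(\mu_0,\sigma',\boldsymbol\mu^{\bar\sigma})-J(\mu_0,\sigma^i,\boldsymbol\mu^{\bar\sigma}).$$
Since $J$ is linear in the occupancy, the average of this expression over $i$ is $\phi(\bar\sigma;\mu_0)$. ∎

*Proof of Theorem 3(b).* We first turn oscillation bounds into pointwise bounds. Add an absorbing state $\dagger$ that cannot be entered from $\mathcal X$, with $\tilde r_n(\dagger,\cdot)=0$. Let $\iota$ send $\dagger$ to $x_0$ and fix $\mathcal X$, and define the extended reward field as $\bar r_n(\iota(x),\iota_\#\mu)$.

The extended game is monotone and $L$-Lipschitz. By Property 3, its value field is monotone and $\Lambda$-Lipschitz with $\Lambda=2NL+N^2L^2/(4\tau)$. This field agrees with $U_n$ on $\mathcal X\times\Delta\mathcal X$, and its coordinate $\dagger$ does not depend on $\mu$. Hence, for all $x\in\mathcal X$,
$$|U_n(x,\mu)-U_n(x,\mu')|\le\Lambda\|\mu-\mu'\|,\qquad|\mathbb EU_n(x,\hat\mu)-U_n(x,\mathbb E\hat\mu)|\le\frac{3\Lambda}{\sqrt M}.\tag{18}$$
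The second bound comes from Theorem 1 and holds for any empirical measure $\hat\mu$ of $M$ independent points.

Fix a configuration at time $n$, with empirical distribution $\mu$. Suppose that player $i$ plays $a$ and the others conform. Given $\xi$, let $Y_j$ be the next state of player $j\ne i$. Let $Y_i$ be an independent draw of the next state that player $i$ would reach by conforming.

The measure $\hat\mu=\frac1M\sum_j\delta_{Y_j}$ has mean $\Phi_\xi(\mu)$, is independent of $x^i_{n+1}$, and is within $1/M$ of $\mu_{n+1}^M$. Also, by the assumption on $x_0$, the current reward of player $i$ is within $L/M$ of $r_n(x^i_n,a,\mu)$. By (7) and (18),
$$\big|\text{reward}+\mathbb EU_{n+1}(x_{n+1}^i,\mu_{n+1}^M)-Q_n(x_n^i,a,\mu)\big|\le\frac{5\Lambda}{\sqrt M}.$$

Every action satisfies $Q_n\le U_n$, while $\sum_a\pi_nQ_n\ge U_n-\tau\ell$. Summing over time, any strategy earns at most $U_n(x_n^i,\mu)+5N\Lambda/\sqrt M$, and conforming earns at least $U_n(x_n^i,\mu)-N\tau\ell-5N\Lambda/\sqrt M$. For the stated $\tau$, the difference is
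$$N^2L\big(\tfrac72\sqrt\ell\,M^{-1/4}+20\,M^{-1/2}\big)\le28\,N^2L\sqrt\ell\,M^{-1/4}.\qquad∎$$

## Appendix E: Lower Bounds

States below are strings of bits, with unused bits set to zero. A bar denotes the population mean of a bit, and unspecified rewards are zero.

Suppose that choosing a bit equal to $1$ adds $G$ to a player's payoff, and that a fraction $t$ of the players do so. This decision contributes
$$\operatorname{gap}(t,G)=\max(G,0)-tG\ \ge\ \min(t,1-t)\,|G|$$
to the exploitability. Considering the two signs of $f-t$ separately, we also have
$$\operatorname{gap}(t,f-t)\ge\tfrac14|f-t|\qquad\text{for }f\in[\tfrac14,\tfrac34].\tag{19}$$

**Property 5.** *Let $H(t)=\mathbb Eh(Y_1,\dots,Y_m)$, where $h$ takes values in $[0,1]$ and the $Y_i$ are i.i.d. Bernoulli$(t)$. Suppose that $H-\frac12$ alternates in sign and has modulus at least $1/m$ at points $t_1<\dots<t_q$ of $[\frac38,\frac58]$. If $m$ is large enough, then*
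$$q\le25\big((t_q-t_1)\sqrt{m\log m}+\log m\big).$$

*Proof.* The function $H$ is a polynomial, and
$$H(\zeta)-\tfrac12=\sum_{y\in\{0,1\}^m}\big(h(y)-\tfrac12\big)\zeta^{|y|}(1-\zeta)^{m-|y|}.$$
For $\zeta=t+ib$ with $t\in[\frac14,\frac34]$, this gives
$$|H(\zeta)-\tfrac12|\le(|\zeta|+|1-\zeta|)^m\le\Big(1+\frac{b^2}{2t(1-t)}\Big)^m\le e^{3mb^2}.$$
Let $\lambda=\sqrt{(\log m)/m}$, with $m$ so large that $e\lambda\le\frac18$. On the circle of radius $e\lambda$ about $t_j$, the modulus of $H-\frac12$ is at most $m^{23}$. At the centre it is at least $1/m$. By Jensen's formula, $H-\frac12$ has at most $24\log m$ zeros within distance $\lambda$ of $t_j$.

An interval of length $\lambda$ therefore contains at most $1+24\log m\le25\log m$ of the points. The claim follows by covering $[t_1,t_q]$ with at most $(t_q-t_1)/\lambda+1$ such intervals. ∎

*Proof of Theorem 4(a).* A player starts with a bit $y$ and chooses a bit $u$. At time $1$ it receives $(u+2y)G$, where $G=\bar u+2\bar y-\frac32$. This field is the gradient of $G^2/2$, and the exploitability is $\operatorname{gap}(\bar u,G)$.

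Under a polling policy, $\bar u$ is a continuous function of $\bar y$. We have $G\le-\frac12$ at $\bar y=0$ and $G\ge\frac12$ at $\bar y=1$. Choose $\bar y_1<\bar y_2$ at which $G$ equals $-\frac14$ and $\frac14$ respectively. The corresponding means satisfy $\bar u_2-\bar u_1=\frac12-2(\bar y_2-\bar y_1)\le\frac12$. The two exploitabilities are $\bar u_1/4$ and $(1-\bar u_2)/4$, so their sum is at least $\frac18$. ∎

*Proof of Theorem 4(b).* Let $d=\frac N2\log_2|\mathcal A|$. A state is $x=(y,b,g)\in\mathbb F_2^d\times\mathbb F_2\times\mathbb F_2^d$. During the first $N/2$ steps, actions write successive blocks of $g$. The state is then frozen, and each remaining step pays
$$\bar r(x,\mu)=\sum_{x'}\mu(x')\big[(-1)^{g\cdot y'+b'}-(-1)^{g'\cdot y+b}\big].$$
The kernel is antisymmetric and bounded by $2$, so the game is monotone and $8$-Lipschitz.

For $\theta\in\mathbb F_2^d$, let $\mu_0$ have $y$ uniform, $b=\theta\cdot y$ and $g=0$. The first part of the reward then equals $\mathbf 1\{g=\theta\}$, and the second does not depend on the player's own $g$. The exploitability is therefore $\frac N2\,\mathbb P(g\ne\theta)$.

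Now draw $\theta$ uniformly. The first bit of $g$ is chosen from $m$ pairs $(y_i,\theta\cdot y_i)$. Given these pairs, the first bit of $\theta$ is uniform unless the first basis vector lies in the span of the $y_i$. By a union bound, that event has probability at most $2^{m-d}\le\frac12$. Thus $\mathbb P(g\ne\theta)\ge\frac14$ on average over $\theta$, and hence for some $\theta$. ∎

*Proof of Theorem 4(c).* Let $k=\lceil30\sqrt{m\log m}\rceil$ and $f(t)=\frac12+\cos(\pi kt)/(\pi k)$, so that $f$ is $1$-Lipschitz. A player starts with a bit $y$ and chooses a bit $w$. At time $1$ it receives $-y\bar y+w(f(\bar y)-\bar w)$.

Write $\Delta$ for differences between two distributions. Then
$$D_{\bar r}=(\Delta\bar y)^2-\Delta f\,\Delta\bar w+(\Delta\bar w)^2\ge\tfrac12\big((\Delta\bar y)^2+(\Delta\bar w)^2\big),\qquad\operatorname{osc}\Delta\bar r\le2|\Delta\bar y|+|\Delta\bar w|.$$
So the game is $10$-cocoercive.

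A polling policy gives $\bar w=H(\bar y)$, with $H$ as in Property 5. Suppose that $\phi^*\le1/(8\pi k)$. By (19), $|H-f|\le1/(2\pi k)$ everywhere. For large $m$, Property 5 then applies to the points $j/k\in[\frac38,\frac58]$ and gives
$$\frac k4-1\le\frac{25}4\sqrt{m\log m}+25\log m .$$
This is false for large $m$. Hence $\phi^*>1/(8\pi k)$. ∎

*Proof of Theorem 4(d).* Take $m$ large, and set
$$k=\lceil10(m\log m)^{1/6}\rceil,\qquad\kappa=k^{-2},\qquad f(t)=\tfrac12+\kappa\cos(\pi kt).$$
The game uses three-bit states and two-bit actions.

- At time $0$, the state is a bit $y$, and the player chooses a bit $u$.
- At time $1$, the state is $(y,u)$, and the reward is $y\bar u-u\bar y$. The bit $y$ is then erased.
- At time $2$, the state is $u$, and the player chooses two bits $(v,w)$.
- At time $3$, the state is $(u,v,w)$, and the reward is
$$u\bar v+v\big(\tfrac12-\bar u-3\kappa\bar v\big)+w\big(f(\bar v)-\bar w\big).$$

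At time $1$ we have $D_{\bar r}=0$. At time $3$, since $(\Delta f)^2\le\pi^2\kappa(\Delta\bar v)^2$,
$$D_{\bar r}=3\kappa(\Delta\bar v)^2-\Delta f\,\Delta\bar w+(\Delta\bar w)^2\ge3\kappa(\Delta\bar v)^2-\tfrac14(\Delta f)^2\ge0 .$$
So the game is monotone. Each mean changes by at most $\|\Delta\mu\|$, so it is also $5$-Lipschitz. The three decisions contribute separately to the payoff, and therefore
$$\phi=\operatorname{gap}(\bar u,\bar v-\bar y)+\operatorname{gap}\big(\bar v,\tfrac12-\bar u-3\kappa\bar v\big)+\operatorname{gap}\big(\bar w,f(\bar v)-\bar w\big).$$

Suppose that $\phi^*\le\varepsilon:=\kappa/100$, and let $\bar y\in[\frac14,\frac34]$. If $\bar u>\frac34$, the second gap forces $\bar v\le4\varepsilon$, and the first gap is then at least $\frac3{20}$. If $\bar u<\frac14$, the second gap forces $\bar v\ge1-5\varepsilon$, with the same consequence. Both cases are impossible, so $\bar u\in[\frac14,\frac34]$.

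The first gap now gives $|\bar v-\bar y|\le4\varepsilon$, so $\bar v\in[\frac15,\frac45]$. The second gap and (19) then give
$$|\bar u-\tfrac12|\le3\kappa+5\varepsilon\le4\kappa,\qquad|\bar w-f(\bar v)|\le4\varepsilon.\tag{20}$$

Under a polling policy, $\bar u$ is continuous in $\bar y$. As $\bar y$ ranges over $[\frac14,\frac34]$, the mean $\bar u$ therefore covers an interval $I\subset[\frac12-4\kappa,\frac12+4\kappa]$. The polls at time $2$ consist of i.i.d. Bernoulli$(\bar u)$ bits. Hence $\bar v=H_1(\bar u)$ and $\bar w=H_2(\bar u)$, with $H_1$ and $H_2$ as in Property 5.

On $I$, the function $H_1$ takes a value below $\frac13$ and a value above $\frac23$. Taking first hitting points between these, we find a strictly monotone sequence $t_j\in I$ with $H_1(t_j)=j/k$, indexed by the integers $j\in[k/3,2k/3]$. By (20),
$$(-1)^j\big(H_2(t_j)-\tfrac12\big)\ge\kappa-4\varepsilon\ge1/m .$$
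Property 5 gives
$$\frac k3-1\le\frac{200\sqrt{m\log m}}{k^2}+25\log m\le2(m\log m)^{1/6}+25\log m,$$
which is false for large $m$. Hence $\phi^*>1/(100k^2)\ge c\,(m\log m)^{-1/3}$. ∎
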